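# Convergence of Spectral Target Encoding: Counterexamples and a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Bouayad and Mihelich on spectral inference for the hierarchical beta-binomial model. It asserts that their algorithm converges, from every initial estimate, to the unique solution of an explicit system. We show that the theorem is false as stated: the system has no solution for a dataset with two categories, and it has at least two for a dataset with five. We then give short proofs of its conclusion under additional assumptions. When all categories have the same size $n\ge2$, we give a necessary and sufficient condition on the data, and we find the limit in closed form. When the sizes are independent and identically distributed, square-integrable, not identically 1, and independent of the binomial parameters, we prove that the conclusion almost surely holds under the model once there are enough categories. We also prove in full the companion theorem, in which the concentration parameter is known.

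## 1 Introduction

Target encoding turns a categorical variable into a numerical one by estimating the mean of the target within each category. Small categories give noisy estimates, so these are usually shrunk towards a common value (Micci-Barreca, 2001). For a binary target, the *hierarchical beta-binomial model* (HBBM) describes this shrinkage with two parameters: the mean $\mu$ and the concentration $\nu$ of a beta prior.

Estimating these parameters from moments is a classical subject; see Skellam (1948) for categories of equal size and Kleinman (1973) for unequal sizes. When $\nu$ is known, the optimal linear estimators are those of credibility theory (Bühlmann and Straub, 1970). More recently, Hernández (2026) has studied when a moment-matched beta prior gives an optimal encoder.

Bouayad and Mihelich (n.d.) propose an iterative method, *spectral inference*, which repeatedly matches the first two moments of the prior with their average posterior values. Their theorem 3.1 treats *partial inference*, where $\nu$ is known. Their main result, theorem 3.3, treats *complete inference*, where both parameters are unknown. It claims convergence to a unique limit, with no assumption on the data. Their proofs are in a supplement that was not available to us, and we know of no other proof of the main result.

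### Main contributions and results

Our aim was a simpler proof of the main theorem at full strength. No such proof exists, since the theorem is false (proposition 3.2). We prove instead two corrected versions, which keep the whole conclusion and add assumptions. The first is sharp, and concerns categories of a common size $n\ge 2$ (theorem 3.4). The second allows unequal sizes, for data close to a distribution with beta-binomial first and second moments (theorem 3.6). It applies to large samples from the HBBM with independent, square-integrable sizes that are not identically 1 (corollary 3.7).

Both proofs rest on one observation. In the coordinates $\mu$ and $\rho=1/(\nu+1)$, a step of the algorithm replaces each coordinate by a weighted average of itself and of a quantity that is eventually almost constant. The proofs use no result of Bouayad and Mihelich.

Several ingredients come from earlier work. The weights of our averages are the first two non-trivial eigenvalues of the beta-binomial Gibbs sampler (Diaconis et al., 2008, section 4.1). Treating a sample iteration as a perturbation of its population version is the approach of Balakrishnan et al. (2017) to the EM algorithm. Our local contraction argument is the usual proof of Ostrowski's theorem (Ortega and Rheinboldt, 1970). For partial inference, we use the standard orthogonality argument of credibility theory.

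### Organisation of the paper

Section 2 describes the model, the algorithm and the claim under study. Section 3 states the results, first for partial and then for complete inference. All proofs are in the supplementary material, which follows the references.

### General notations

We write $v(x)=x(1-x)$. The mean of a function $f$ under a distribution $Q$ is written $\langle f\rangle_Q$. A superscript $+$ marks the value of a quantity after one step of the algorithm, and a subscript $k$ marks its value after $k$ steps.

## 2 Bayesian target encoding

A *dataset* consists of a finite non-empty set $\mathbb J$ of categories. Category $j$ has $n_j\ge1$ binary observations, of which $a_j$ equal 1 and $b_j$ equal 0. We write $P$ for the empirical distribution of the pairs $(a_j,n_j)$, and $\langle\cdot\rangle=\langle\cdot\rangle_P$ for the average over the categories. We drop the index $j$ inside averages.

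In the HBBM, the categories have independent rates $\pi_j$, drawn from the beta distribution with shape parameters $\nu\mu$ and $\nu(1-\mu)$. Given the rates, the observations are independent, and those of category $j$ are Bernoulli with parameter $\pi_j$. Each rate has mean $\mu$ and variance $\rho\,v(\mu)$, where
$$\rho=\frac1{\nu+1}.$$
We use $\nu$ and $\rho$ interchangeably. In the coordinates $(\mu,\rho)$, the parameter space is $\Theta=(0,1)^2$.

Given current values of $\mu$ and $\nu$, we attach to each category the quantities
$$N=n+\nu,\qquad p=\frac{a+\nu\mu}{N},\qquad p'=\frac{a+\nu\mu+1}{N+1}.$$
Category $j$ is encoded by $p_j$, which is the posterior mean of $\pi_j$. Complete spectral inference iterates the map
$$\mu^+=\langle p\rangle,\qquad \nu^+=\frac{\langle p\rangle-\langle pp'\rangle}{\langle pp'\rangle-\langle p\rangle^2}.\tag{1}$$
Partial spectral inference iterates the first formula and keeps $\nu$ fixed.

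The system (15) of Bouayad and Mihelich reads, after substitution of $p_j$ and $p'_j$,
$$\mu=\frac{\langle a/N\rangle}{\langle n/N\rangle},\qquad \frac{\mu(\nu\mu+1)}{\nu+1}=\langle pp'\rangle.\tag{2}$$

**Definition 2.1.** *A dataset has* property (C) *if the system (2) has exactly one solution $(\mu^*,\nu^*)$ in $(0,1)\times(0,+\infty)$, and if the iteration (1) converges to this solution from every initial estimate in $(0,1)\times(0,+\infty)$.*

Under property (C), the estimates $p_j$ and $p'_j$ also converge, by continuity, to their values at $(\mu^*,\nu^*)$. The main theorem of Bouayad and Mihelich is thus the assertion that every dataset has property (C).

**Remark 2.2.** *Their first equation is printed with $\nu$ in place of its estimate, which we read as a misprint. Our counterexamples apply to both readings, because for them this equation reduces to $\mu=1/2$ whatever the value of $\nu$.*

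## 3 Spectral inference

We begin with partial inference, for which the original statement is correct. We call an estimator *linear* if it is an affine function of the observations, with coefficients that do not depend on $\mu$. We call it *unbiased* if its error has mean zero under the HBBM for every $\mu$.

**Theorem 3.1** (Bouayad and Mihelich). *Let $\nu$ be known. From every initial estimate of $\mu$, partial spectral inference converges to*
$$\mu^*=\frac{\langle a/N\rangle}{\langle n/N\rangle},\qquad p_j^*=\frac{a_j+\nu\mu^*}{n_j+\nu}.$$
*These minimise the mean squared error among the linear unbiased estimators of $\mu$ and of $\pi_j$, respectively.*

For complete inference, existence, uniqueness and independence of the initial estimate can all fail. In the next statement, we describe a dataset by listing its pairs $(a_j,b_j)$.

**Proposition 3.2.** *Property (C) fails for each of the following datasets.*

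1. *For $(1,1),(1,1)$, the system (2) has no solution, and $\nu_k=\nu_0+2k$ for every initial estimate.*
2. *For $(2,0),(2,0),(0,2),(0,2),(6,6)$, both $(\mu,\nu)=(1/2,2)$ and $(\mu,\nu)=(1/2,9)$ solve (2), and both are fixed by (1).*
3. *Take five copies each of $(2,0)$ and $(0,2)$, together with $(28,21)$ and $(21,28)$, and let $\mu_0=1/2$. If $\nu_0\in[1,2]$, then $\nu_k$ converges in $[1,2]$. If $\nu_0\in[20,200]$, then $\nu_k$ converges in $[20,200]$.*

**Remark 3.3.** *Given the sizes, each of these datasets has positive probability under every HBBM. The second shows that admitting $\nu=0$ or $\nu=+\infty$ as limits does not repair the statement. It also shows that the encoding is affected: the category $(2,0)$ is encoded by $3/4$ at one solution and by $13/22$ at the other. The third shows that the failure persists over whole intervals of initial values of $\nu$.*

An assumption is therefore needed. For equal sizes, which is the setting of the statistical benchmark of Bouayad and Mihelich, we can say exactly which one.

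**Theorem 3.4.** *Suppose that all categories have the same size $n\ge2$. Set*
$$m=\frac{\langle a\rangle}{n},\qquad s^2=\langle a^2\rangle-\langle a\rangle^2,\qquad r=\frac{s^2/v(m)-n}{n(n-1)},$$
*where $s^2/v(m)$ is taken to be $0$ if $m\in\{0,1\}$. From every initial estimate,*
$$\mu_k\to m,\qquad \rho_k\to\max(r,0).$$
*Consequently, property (C) holds if and only if $n\,v(m)<s^2<n^2v(m)$. In that case, $\mu^*=m$ and $\nu^*=1/r-1$.*

**Remark 3.5.** *The lower bound says that the counts are more dispersed than binomial counts. The upper bound says that some category contains both values of the target. When both hold, the limit is the classical moment estimator of the beta-binomial distribution, and it can be computed without iterating.*

We turn to unequal sizes. Let $Q$ be a probability distribution on the pairs of integers $(a,n)$ with $n\ge1$ and $0\le a\le n$. We call $Q$ *homogeneous*, with parameters $(m,r)\in\Theta$, if $\langle n^2\rangle_Q<\infty$, if $Q(n\ge2)>0$, and if
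$$\mathbb E_Q(a\mid n)=nm,\qquad \mathrm{Var}_Q(a\mid n)=n\big(1+(n-1)r\big)v(m).\tag{3}$$
We measure the distance from the data to $Q$ by
$$d(P,Q)=\sum_{a,n}n^2\,\big|P(a,n)-Q(a,n)\big|.$$

**Theorem 3.6.** *Let $Q$ be homogeneous with parameters $(m,r)$. There are constants $\varepsilon_0,C>0$, depending only on $Q$, such that the following holds for $0<\varepsilon\le\varepsilon_0$. Every dataset with $d(P,Q)\le\varepsilon$ has property (C), the convergence is geometric, and*
$$|\mu^*-m|+|\rho^*-r|\le C\varepsilon.$$

**Corollary 3.7.** *Let the triples $(n_j,\pi_j,a_j)$, $j\ge1$, be independent and identically distributed. Assume that:*

- *$n_j\ge1$ is square-integrable and is not almost surely equal to 1;*
- *$\pi_j$ is independent of $n_j$, with mean $m$ and variance $r\,v(m)$, where $(m,r)\in\Theta$;*
- *given $n_j$ and $\pi_j$, the count $a_j$ is binomial with these parameters.*

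*Then, almost surely, the first $J$ categories form a dataset with property (C) for all sufficiently large $J$, and $(\mu^*,\rho^*)\to(m,r)$ as $J\to\infty$.*

**Remark 3.8.** *The mean and variance of every beta distribution have the required form, so the corollary covers all values of the HBBM parameters. The threshold on $J$ is random, but it does not depend on the initial estimate.*

## Conclusion and further directions

Complete spectral inference does not always have a unique limit. For a common category size $n\ge2$, a condition on the variance of the counts decides whether property (C) holds. For unequal sizes, it is enough that the data be close to a homogeneous distribution.

The latter assumption is a real restriction: Hernández (2026) finds that rates depend on category sizes for most of the real features he tests. A criterion for property (C) that covers all datasets would therefore be useful. We also leave open whether, for an arbitrary dataset, $(\mu_k,\rho_k)$ always converges in $[0,1]^2$ to a limit that may depend on the initial estimate.

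## References

S. Balakrishnan, M. J. Wainwright, and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45(1):77–120, 2017.

A. Bouayad and M. Mihelich. Spectral target encoding. Manuscript, n.d.

H. Bühlmann and E. Straub. Glaubwürdigkeit für Schadensätze. *Mitteilungen der Vereinigung Schweizerischer Versicherungsmathematiker*, 70:111–133, 1970.

P. Diaconis, K. Khare, and L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*, 23(2):151–178, 2008.

D. G. Hernández. When is simple target encoding optimal? Moment exactness for sparse categorical features, and the limits of estimating their information. *arXiv preprint arXiv:2611.37578*, 2026.

J. C. Kleinman. Proportions with extraneous variance: Single and independent samples. *Journal of the American Statistical Association*, 68(341):46–54, 1973.

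D. Micci-Barreca. A preprocessing scheme for high-cardinality categorical attributes in classification and prediction problems. *ACM SIGKDD Explorations Newsletter*, 3(1):27–32, 2001.

J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

J. G. Skellam. A probability distribution derived from the binomial distribution by regarding the probability of success as variable between the sets of trials. *Journal of the Royal Statistical Society: Series B*, 10(2):257–261, 1948.

## Supplementary material

### A Two lemmas

**Lemma A.1.** *The iteration (1) maps $\Theta$ into itself, and it can be written as*
$$\mu^+=\langle p\rangle,\qquad (1-\rho^+)\,v(\mu^+)=\Big\langle \frac{N}{N+1}\,v(p)\Big\rangle.\tag{4}$$
*Its fixed points are the solutions of (2). Along every orbit, $\sum_k\rho_k=\infty$.*

*Proof.* Each $p$ lies in $(0,1)$, hence so does $\mu^+$. The numerator of $\nu^+$ in (1) is the right-hand side of the second formula in (4), and the numerator and denominator add up to $v(\mu^+)$. Let $L=\nu+\max_j n_j$. By concavity of $v$, the numerator lies in $\big(0,\frac{L}{L+1}v(\mu^+)\big]$. This gives (4) and $0<\nu^+\le L$. Thus $\nu_k$ grows at most linearly, and $\sum_k\rho_k=\infty$.

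The first equation of (2) is equivalent to $\mu^+=\mu$. The two sides of the second equal $\mu^2+\rho\,v(\mu)$ and $(\mu^+)^2+\rho^+v(\mu^+)$. Given the first equation, the second is therefore equivalent to $\rho^+=\rho$. ∎

It follows that property (C) holds exactly when all orbits converge to one and the same point of $\Theta$. Indeed, such a point is fixed by continuity, and any other fixed point would be a constant orbit with a different limit.

The second lemma is a classical fact about weighted averages.

**Lemma A.2.** *Suppose that $u_{k+1}=(1-w_k)u_k+w_ky_k$, with $w_k\in[0,1]$ and $\sum_kw_k=\infty$. Then $\limsup|u_k-c|\le\limsup|y_k-c|$ for every real $c$.*

*Proof.* Let $\delta>\limsup|y_k-c|$. For large $k$, step $k$ multiplies the positive part of $|u_k-c|-\delta$ by at most $1-w_k$. The product of these factors tends to $0$. ∎

### B Proof of theorem 3.1

Set $z_j=n_j/N_j$ and $x_j=a_j/n_j$, so that $\mu^*=\sum_j z_jx_j/\sum_j z_j$. Then
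$$\mu^+-\mu^*=(1-\langle z\rangle)(\mu-\mu^*).$$
Since $0<\langle z\rangle<1$, the iteration converges as claimed.

Now let $\mu$ be the true mean, and let $V=\rho\,v(\mu)$. If $Y_i$ is an observation in category $j$, then
$$\mathrm{Cov}(\pi_j,Y_i)=V,\qquad \mathrm{Cov}(z_jx_j,Y_i)=\frac{v(\mu)+(n_j-1)V}{N_j}=V.$$
Both covariances vanish for observations in other categories. Hence $z_jx_j-\pi_j$ is uncorrelated with every observation, and $\mu^*$ has the same covariance with every observation. Each of the errors
$$\mu^*-\mu,\qquad p_j^*-\pi_j=(z_jx_j-\pi_j)+(1-z_j)\mu^*$$
therefore has a covariance with $Y_i$ that does not depend on $i$. Both errors have mean zero.

Any other linear unbiased estimator differs from ours by $\sum_ic_iY_i$, with $\sum_ic_i=0$. This difference is uncorrelated with our error, so adding it cannot decrease the mean squared error. ∎

### C Proof of proposition 3.2

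In the first dataset, $p=\mu^+$ for both categories. Then (4) gives $\nu^+=N=\nu+2$, and there is no fixed point.

The other two datasets are invariant under the exchange of $a$ and $b$, so $\mu=1/2$ implies $\mu^+=1/2$. In that case $4v(p)=1-(a-b)^2/N^2$, and (4) becomes
$$\rho^+=\Big\langle\frac{1}{N+1}+\frac{(a-b)^2}{N(N+1)}\Big\rangle.\tag{5}$$

For the second dataset, at $\nu=2$ and at $\nu=9$ respectively, this gives
$$\rho^+=\frac15\Big(4\cdot\frac25+\frac1{15}\Big)=\frac13,\qquad \rho^+=\frac15\Big(4\cdot\frac5{44}+\frac1{22}\Big)=\frac1{10}.$$
Both points are fixed, and they solve (2) by lemma A.1.

For the third dataset, (5) gives
$$6(\nu+1)(\rho^+-\rho)=\frac{10\nu}{(\nu+2)(\nu+3)}-\frac{2352}{(\nu+49)(\nu+50)}.$$
At $\nu=1,2,20,200$, the right-hand side takes the values
$$\tfrac{10}{12}-\tfrac{2352}{2550}<0,\qquad 1-\tfrac{2352}{2652}>0,\qquad \tfrac{200}{506}-\tfrac{2352}{4830}<0,\qquad \tfrac{2000}{41006}-\tfrac{2352}{62250}>0.$$
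Thus $\nu^+>\nu$ at $1$ and $20$, while $\nu^+<\nu$ at $2$ and $200$. By (5), $\nu^+$ is an increasing function of $\nu$. It therefore maps each of $[1,2]$ and $[20,200]$ into itself, and its orbits there are monotone, hence convergent. ∎

### D Proof of theorem 3.4

Here $N$ is the same for all categories, and
$$\mu^+=\Big(1-\frac nN\Big)\mu+\frac nN\,m.$$
Since $n/N\ge\rho$, lemmas A.1 and A.2 give $\mu_k\to m$.

Next, $\langle v(p)\rangle=v(\mu^+)-s^2/N^2$. With $D=s^2/v(\mu^+)$, formula (4) becomes
$$\rho^+=\frac{N+D}{N(N+1)}=(1-t)\rho+t\,\frac{D-n}{n(n-1)},\qquad t=\frac{n(n-1)}{N(N+1)}\in(0,1).$$
The second equality uses $N(N+1)-n(n-1)=(\nu+1)(N+n)$. Hence $\rho_{k+1}=(1-t_k)\rho_k+t_kr_k$ for a sequence $r_k\to r$. This includes the case $m\in\{0,1\}$, where $s=0$.

If $\sum_kt_k=\infty$, lemma A.2 gives $\rho_k\to r$, and so $r\ge0$. If $\sum_kt_k<\infty$, then $t_k\to0$, that is, $\rho_k\to0$. This forces $r\le0$, for otherwise the inequality $\rho_{k+1}\ge\min(\rho_k,r_k)$ would keep $\rho_k$ away from $0$.

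In both cases $\rho_k\to\max(r,0)$. The common limit of the orbits lies in $\Theta$ exactly when $0<r<1$, which is the stated condition. ∎

### E Proof of theorem 3.6

Write $T_P$ for the map (4), and $T_Q$ for the same map with averages taken under $Q$. We show that every orbit of $T_P$ enters a small ball around $(m,r)$, and that $T_P$ is a contraction of this ball. We assume $\varepsilon\le1$. The constants implied by $O(\cdot)$ depend only on $Q$.

Define the weights
$$\sigma(\rho)=\Big\langle\frac nN\Big\rangle_Q,\qquad \tau(\rho)=\Big\langle\frac{n(n-1)}{N(N+1)}\Big\rangle_Q,$$
which lie in $(0,1)$. Since $\rho N=1+(n-1)\rho$, we have $1\le\rho N\le n$ and $\rho(N+1)\le n+1$. Therefore
$$\frac1N\le\rho,\qquad \rho\le\sigma\le\rho\,\langle n\rangle_Q,\qquad \tau\ge\tfrac13\,Q(n\ge2)\,\rho^2.\tag{6}$$

**Step 1: the mean.** Let $e=a-n\mu$, so that $p=\mu+e/N$ and $|e/N|\le n\rho$. By (3), $\langle e/N\rangle_Q=\sigma\cdot(m-\mu)$. Passing from $Q$ to $P$ changes this average by at most $\varepsilon\rho\le\varepsilon\sigma$. Hence
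$$\mu^+-\mu=\langle e/N\rangle_P=\sigma\cdot(m+\xi-\mu),\qquad|\xi|\le\varepsilon.\tag{7}$$
Since $\sigma\ge\rho$, lemmas A.1 and A.2 give $\limsup|\mu_k-m|\le\varepsilon$ along every orbit.

**Step 2: the concentration.** By (4),
$$v(\mu^+)(\rho^+-\rho)=(1-\rho)\,v(\mu^+)-\Big\langle\frac N{N+1}\,v(p)\Big\rangle.$$
Expand both terms using $v(\mu+x)=v(\mu)+(1-2\mu)x-x^2$, and note that $1-\rho-\frac N{N+1}=-\frac{n\rho}{N+1}$. This gives, for $T_P$ and $T_Q$ alike,
$$v(\mu^+)(\rho^+-\rho)=\Big\langle\frac{g}{N(N+1)}\Big\rangle-(1-\rho)(\mu^+-\mu)^2,\tag{8}$$
where
$$g=e^2-n\rho(1-2\mu)e-n\big(1+(n-1)\rho\big)v(\mu).$$
Both $g$ and $\partial_\mu g=-n(1-\rho)(2e+1-2\mu)$ are at most $3n^2$ in absolute value. At $\mu=m$, assumption (3) gives
$$\Big\langle\frac g{N(N+1)}\Big\rangle_Q=v(m)\,\tau\cdot(r-\rho).\tag{9}$$

Let $\eta=\varepsilon+|\mu-m|\le2$. Since $1/N\le\rho$, replacing $m$ by $\mu$ and then $Q$ by $P$ changes the left-hand side of (9) by $O(\eta\rho^2)$. By (6) and (7), $\mu^+-\mu=O(\eta\rho)$. So the last term of (8) is also $O(\eta\rho^2)$, and $v(\mu^+)=v(m)+O(\eta)$. Finally, $\rho^2=O(\tau)$ by (6). Dividing (8) by $v(\mu^+)$, we obtain for small enough $\eta$, uniformly in $\rho\in(0,1)$,
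$$\rho^+=(1-\tau)\rho+\tau\cdot\big(r+O(\eta)\big).\tag{10}$$

By step 1, every orbit eventually satisfies $\eta\le3\varepsilon$. If $\varepsilon_0$ is small, (10) then gives $\rho_{k+1}\ge\min(\rho_k,r/2)$. Thus $\rho_k$ stays away from $0$, and $\sum_k\tau(\rho_k)=\infty$ by (6). Applying lemma A.2 to (10), and recalling step 1, we find a constant $C$ depending only on $Q$ such that every orbit satisfies
$$\limsup\big(|\mu_k-m|+|\rho_k-r|\big)\le C\varepsilon.\tag{11}$$

**Step 3: contraction.** On a compact subset of $\Theta$, the functions $p$ and $v(p)N/(N+1)$, together with their first derivatives in $(\mu,\rho)$, are bounded uniformly in $(a,n)$. Indeed, they are smooth functions of $(\mu,\rho)$ and of $(a/n,1/n)\in[0,1]^2$. Moreover, $\langle p\rangle_Q$ lies between $\mu$ and $m$, hence away from $0$ and $1$. It follows from (4) that $T_Q$ is continuously differentiable, and that $T_P$ and its Jacobian tend to $T_Q$ and its Jacobian, uniformly on compact sets, as $d(P,Q)\to0$.

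The first component of $T_Q(\mu,\rho)$ is $\mu+\sigma(\rho)(m-\mu)$. By (8) and (9), the second component of $T_Q(m,\rho)$ is $\rho+\tau(\rho)(r-\rho)$. Thus $T_Q$ fixes $(m,r)$, and its Jacobian there is
$$\begin{pmatrix}1-\sigma(r)&0\\ c&1-\tau(r)\end{pmatrix}$$
for some real $c$. For the norm $\|(x,y)\|=\kappa|x|+|y|$, with $\kappa>|c|/\sigma(r)$, this matrix has operator norm less than $1$. Choose $\lambda<1$ and a closed ball $B\subset\Theta$ for this norm, with centre $(m,r)$ and radius $\delta>0$, on which the Jacobian of $T_Q$ has norm less than $\lambda$.

If $\varepsilon_0$ is small, the Jacobian of $T_P$ has norm at most $\lambda$ on $B$, and $T_P$ moves the centre of $B$ by at most $(1-\lambda)\delta$. Hence $T_P$ is a contraction of $B$ into itself. After decreasing $\varepsilon_0$ once more, (11) shows that every orbit enters $B$. By the contraction principle, all orbits converge geometrically to the same point of $B$. This is property (C), and (11) gives the bound on the limit. ∎

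### F Proof of corollary 3.7

Let $Q$ be the law of $(a_1,n_1)$. We have $\mathbb E(a\mid n)=nm$, and the law of total variance gives
$$\mathrm{Var}(a\mid n)=n(1-r)v(m)+n^2r\,v(m).$$
So $Q$ is homogeneous with parameters $(m,r)$.

Let $P_J$ be the empirical distribution of the first $J$ categories. For every positive integer $L$,
$$d(P_J,Q)\le\sum_{a\le n\le L}n^2\,\big|P_J(a,n)-Q(a,n)\big|+\langle n^2\mathbf 1_{n>L}\rangle_{P_J}+\langle n^2\mathbf 1_{n>L}\rangle_Q.$$
By the strong law of large numbers, the right-hand side tends almost surely to $2\langle n^2\mathbf 1_{n>L}\rangle_Q$. Letting $L\to\infty$ shows that $d(P_J,Q)\to0$ almost surely. Both assertions now follow from theorem 3.6. ∎
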